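# An approximate edge theorem with applications to robust stability under many real parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems assembled from any number of strictly proper components with independent real parameters, by parallel connection and by feedback through known systems. Three integers are held fixed: the number of signals at an interface, the size of the uncertainty block of one component, and the nesting depth. Modal models of flexible structures with a fixed number of sensors and actuators and an arbitrary controller are of this kind. In time polynomial in the input length and $1/\tau$ we construct a family of axis-parallel segments, independent of the controller, such that every closed-loop pole attained in the parameter box is attained within complex distance $\tau$ of a segment. This gives a deterministic, fully polynomial approximation scheme for the minimum stability degree, with the error measured against the largest pole modulus. Under a decay margin, it also reduces the approximation of the worst-case $H_\infty$ norm to polynomially many ordinary norms. Both results depend polynomially on a well-posedness constant, which equals 1 for modal models. Within the same class, exact robust stability is coNP-hard, and the distance to instability is NP-hard to approximate within any constant factor.

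**Keywords.** Parametric robustness · minimum stability degree · edge theorem · approximation scheme · flexible structure · distance to instability

## 1. Introduction

Large uncertain models often have many parameters but narrow interfaces. A flexible structure may have hundreds of modes, each with an uncertain frequency, damping and shape, and yet these modes interact only through a few actuators and sensors. We ask whether the cost of certifying such a system has to grow exponentially with the number of parameters.

The usual measures of robustness are (a) the *minimum stability degree*, (b) the *worst-case $H_\infty$ performance*, and (c) the *distance to instability*. Their computation is NP-hard in general [9, 16], and (c) is hard even to approximate [12]. Branch and bound methods go back to de Gaston and Safonov [11] and Balakrishnan *et al.* [5]. Ravanbod, Noll and Apkarian [17] treat all three quantities, using a local solver, $\mu$-based pruning tests and frequency information. They prove finite termination for (a), and they identify pruning as the bottleneck. Neither branch and bound nor quantifier elimination [8] comes with a bound that is polynomial in the number of parameters.

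The classical tractable case is a characteristic polynomial that is affine in the parameters. There one has the edge theorem [7], the controller-independent segments of Chapellat and Bhattacharyya [10] for interval plants, and the rank-one $\mu$ theory [19]. Uncertain modes lead to multilinear dependence of unbounded degree, and edge tests fail for multilinear families [1]. The closest predecessor of our method is the tree structured decomposition of Barmish, Ackermann and Hu [6], which propagates value sets through an interconnection, frequency by frequency. Discretizing these sets does not by itself bound the error in the poles. A perturbation of size $\eta$ can move the eigenvalues of an $n\times n$ matrix by $\eta^{1/n}$, and a controller can amplify a direction in which the value set is extremely thin.

We prove that polynomially many one-parameter problems suffice to approximate (a) when the interface width, the uncertainty size per component, and the nesting depth are fixed. The components must be strictly proper and must not share parameters. Their number, their orders and the order of the controller are arbitrary. The guarantee concerns the true poles and needs no hypothesis on eigenvalue conditioning. To our knowledge no such scheme was known, even for a single loop around a sum of uncertain modes.

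The construction uses dynamic programming with rounding, as in the knapsack scheme of Ibarra and Kim [15], carried out in a basis of maximal volume [4]. The main new step is to show that a bounded number of parameters can absorb the rounding errors of all the others, whatever the controller. A subharmonicity estimate then converts a small complex error in one parameter into a small error in the spectral abscissa.

Section 2 defines the class of systems. Section 3 presents the algorithm and the main results. Section 4 develops the algebra needed for the correctness proof, which is given in section 5. Worst-case performance is treated in section 6. Section 7 contains the hardness results, including the one for the distance to instability.

## 2. Problem setting

Fix positive integers $p,r,t$. All uncertain systems have the form

$$\dot x=A(\delta)x+B(\delta)u,\qquad y=C(\delta)x,\qquad u,y\in\mathbb R^p,$$

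with transfer matrix $G(s,\delta)$. Systems with fewer inputs or outputs are padded with zeros. Each parameter ranges over $[-1,1]$.

A *component* is such a system, of any order, given by a linear fractional transform

$$\begin{bmatrix}A(\delta)&B(\delta)\\ C(\delta)&0\end{bmatrix}=S_0+S_1\Delta(I-D\Delta)^{-1}S_2,\qquad \Delta=\operatorname{diag}[\delta_iI_{r_i}],\quad \sum_i r_i\le r. \tag{1}$$

We assume well-posedness, that is, $e(\delta)=\det(I-D\Delta)>0$ on the parameter box of the component.

**Definition 1.** A component is a system of depth 0. Let $G_1,\dots,G_N$ be systems of depth less than $h$ with pairwise disjoint sets of parameters. Form the parallel connection $P=G_1+\dots+G_N$, and connect its input $u$ and output $y$ to a known system

$$H:\quad\begin{cases}\dot x_H=A_Hx_H+B_1\tilde u+B_2y\\ \tilde y=C_1x_H+D_{12}y\\ u=C_2x_H+D_{21}\tilde u+D_{22}y.\end{cases} \tag{2}$$

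The result, with input $\tilde u\in\mathbb R^p$, output $\tilde y\in\mathbb R^p$ and all states retained, is a *system of depth at most $h$*. □

We study a system of depth at most $t$, with $m\ge1$ parameters in the box $\mathbf\Delta=[-1,1]^m$. The sum $P$ at the top level is the *plant*, and the system $H$ at the top level is the *controller*. It may include performance weights.

**Example.** The modal model

$$P(s,\delta)=\sum_{j=1}^N\frac{c_jb_j^T}{s^2+2\zeta_j\omega_js+\omega_j^2},$$

with every $\omega_j$, $\zeta_j$ and every entry of $b_j,c_j\in\mathbb R^p$ in its own interval, has depth one under any controller. Here $r=2p+3$ and $e\equiv1$. Any number of such structures, each with a local controller and coupled through $p$ common signals, form a system of depth two.

Let $\alpha$ and $\rho$ denote the spectral abscissa and the spectral radius. For the complete system put

$$\alpha^*=\max_{\delta\in\mathbf\Delta}\alpha(A(\delta)),\qquad \rho^*=\max_{\delta\in\mathbf\Delta}\rho(A(\delta)),\qquad h^*=\max_{\delta\in\mathbf\Delta}\|G(\cdot,\delta)\|_\infty,$$

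$$d^*=\inf\{|\delta|_\infty:\alpha(A(\delta))\ge0\}.$$

The minimum stability degree is $-\alpha^*$. We write $\Gamma\ge1$ for a common upper bound on the ratios $\max e/\min e$ of the individual components over their boxes.

For a composite system, $e(\delta)$ denotes the product of the determinants of its components, and

$$\chi(s,\delta)=e(\delta)\det(sI-A(\delta)).$$

By Lemma 3 below, $\chi$ is a polynomial of degree at most $r$ in each $\delta_i$. Running times refer to rational data and the bit model, with $p,r,t$ fixed.

## 3. Worst case spectral abscissa

**3.1. Chords.** A *chord* is a segment of $\mathbf\Delta$ on which one parameter runs through $[-1,1]$ and all others are constant. For a set $\mathscr E$ of chords, let $\mathscr E_\tau\subset\mathbb C^m$ be obtained by letting the free parameter of each chord take every complex value within distance $\tau$ of $[-1,1]$.

**Theorem 1.** *Fix $p,r,t$. Given a plant as in section 2 and a rational $\tau\in(0,1]$, Algorithm 1 computes a finite set $\mathscr E$ of chords in time polynomial in the input length and $1/\tau$. For every controller $H$ and every $s\in\mathbb C$, if $\chi(s,\cdot)$ has a zero in $\mathbf\Delta$, then it has a zero in $\mathscr E_\tau$.*

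Let $\alpha_{\mathscr E}$ be the maximum of $\alpha(A(\delta))$ over the real chords in $\mathscr E$.

**Theorem 2.** *Fix $p,r,t$. Let $tol\in(0,1]$ and $\Gamma$ be rational, and take $\tau=(tol/(34r\Gamma^4))^2$. Then for every controller*

$$\alpha_{\mathscr E}\le\alpha^*\le\alpha_{\mathscr E}+tol\cdot\rho^*. \tag{3}$$

*Consequently, given a system with rational data, a bound $L\ge\rho^*$ and $0<\epsilon\le L$, an interval of length $\epsilon$ containing $\alpha^*$ can be computed deterministically in time polynomial in the input length, $\Gamma$ and $L/\epsilon$.*

**Remark 1.** With $tol=\epsilon/L$, the rule "prune if $\alpha_{\mathscr E}\le\underline\alpha$" is a pruning test with tolerance $\epsilon$ in the sense of [17]. It prunes the whole box as soon as $\underline\alpha\ge\alpha^*$, so certification requires no branching.

**3.2. Thinning out scenarios.** We write $\operatorname{aco}U$ for the closed absolutely convex hull of $U$ over $\mathbb C$. We need two standard facts.

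First, a compact subset $U$ of a finite-dimensional complex space contains a basis of its span in which every element of $U$ has coordinates of modulus at most 1. To obtain it, maximize the modulus of the determinant and apply Cramer's rule. Following [4], we call it a *spanner* of $U$.

Second, for a fixed number of real variables, the sign vectors realized by a finite family of rational polynomials can be listed in time polynomial in their number, degrees and bit size [8, Chapter 13].

**Lemma 1.** *Let $G_j$, $j\in R$, be systems with finite lists $\mathscr L_j\ni0$ of rational parameter vectors, and let $1/\xi$ be a positive integer. Put $u_j(s,\gamma_j)=G_j(s,\gamma_j)-G_j(s,0)$. In time polynomial in the size of the systems and lists and in $1/\xi$, one can compute a set $\mathscr T_R\subset\prod_{j\in R}\mathscr L_j$ containing $0$ with the following property.*

*Suppose $s$ is not an eigenvalue of $A_j(\gamma_j)$ for any $j\in R$ and $\gamma_j\in\mathscr L_j$. Then for every $\gamma\in\prod_j\mathscr L_j$ there is $\gamma'\in\mathscr T_R$ such that*

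$$\sum_{j\in R}\big(u_j(s,\gamma_j)-u_j(s,\gamma_j')\big)\in2p^2|R|\,\xi\,\operatorname{aco}\bigcup_{j\in R}u_j(s,\mathscr L_j). \tag{4}$$

*Proof.* 1) Fix $s$. Express each $u_j(s,\gamma_j)$ in a spanner of $\bigcup_ju_j(s,\mathscr L_j)$, which has at most $p^2$ elements. Round the real and imaginary parts of its coordinates down to multiples of $\xi$, and call the result the *label* of $(j,\gamma_j)$.

Process the indices $j$ in order, keeping one partial vector $\gamma$ for each attainable partial sum of labels. There are at most $(2|R|/\xi+1)^{2p^2}$ such sums at each stage. If $\gamma$ and $\gamma'$ have the same total label, each coordinate of the left side of (4) has modulus at most $\sqrt2|R|\xi$. This gives (4) for the chosen $s$.

2) It remains to cover all $s$ at once. There are polynomially many ways to choose at most $p^2$ pairs $(j,\gamma_j)$ as a candidate spanner, together with equally many matrix entries on which to apply Cramer's rule. Discard a choice if its determinant vanishes identically.

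For each remaining choice, the coordinates are rational functions of $s$ of polynomial degree and bit size. For a coordinate $f/g$, the rounding is determined by the signs of

$$|g|^2,\qquad\operatorname{Re}(f\bar g)-l\xi|g|^2,\qquad\operatorname{Im}(f\bar g)-l\xi|g|^2\qquad(l\in\mathbb Z,\ |l|\le1/\xi).$$

These are polynomially many polynomials in $(\operatorname{Re}s,\operatorname{Im}s)$. List their sign vectors. Keep those for which all denominators are nonzero and all real and imaginary parts lie in $[-1,1]$. Run step 1) for each resulting labelling, and let $\mathscr T_R$ be the union of the outputs and $\{0\}$. The labelling belonging to any admissible $s$ occurs in this enumeration. □

**3.3. The algorithm.** Let $M$ be the number of components, and put

$$W=\binom{2p}{p},\qquad q=p(W+1),\qquad k=rq^t,$$

$$Q=\big\lceil(r+1)(3r/\tau)^r\big\rceil^k,\qquad\xi=(MQ)^{-c}. \tag{5}$$

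The integer $c=c(p,r,t)$ is determined in section 5. Let $\mathscr G$ consist of $r+1$ equally spaced points from $-1$ to $1$.

---

**Algorithm 1.** Scenarios and chords.

1. **Components.** The list of a component consists of all points of its box with coordinates in $\xi\mathbb Z$.
2. **Interconnections.** Proceed upward. If $G_1,\dots,G_N$ have lists $\mathscr L_j$, give their sum, and its connection with $H$, the list
$$\bigcup_{J\subset\{1,\dots,N\},\ |J|\le q}\ \Big(\prod_{j\in J}\mathscr L_j\Big)\times\mathscr T_{\{1,\dots,N\}\setminus J}.$$
Call the list at the top level $\mathscr L$.
3. **Chords.** For each $\delta\in\mathscr L$, overwrite at most $k$ coordinates by values from $\mathscr G$ in all possible ways. Let $\mathscr E$ consist of all chords through the resulting points.

---

By Lemma 1, each level takes time polynomial in the input length, $1/\xi$ and the sizes of the previous lists. Since $t,q,k$ are fixed, the total time is polynomial. The controller is never used. Observe also that each list contains $0$, and that a listed point of a subsystem, extended by zeros, belongs to $\mathscr L$.

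**3.4. Leaving the real axis.** By Vesentini's theorem [18], $\log\rho(F(w))$ is subharmonic, or identically $-\infty$, whenever $F$ is a holomorphic matrix function on a domain. In particular $\alpha(F)=\log\rho(\exp F)$ is subharmonic. The following estimate is of Bernstein–Walsh type.

**Lemma 2.** *Let $A(z)=\widetilde A(z)/b(z)$, where the matrix $\widetilde A$ and the scalar $b$ are polynomials of degree at most $g\ge1$. Suppose that on $[-1,1]$*

$$1\le b\le\Gamma_0,\qquad\alpha(A(z))\le a,\qquad\rho(A(z))\le L.$$

*If $0<tol\le1$ and $\operatorname{dist}(z,[-1,1])\le\tau=(tol/(17g\Gamma_0^2))^2$, then $b(z)\ne0$ and $\alpha(A(z))\le a+tol\cdot L$.*

*Proof.* Write $z=(w+w^{-1})/2$ with $|w|=\exp(-y)$, $y\ge0$. Then $f(w)=w^gb(z)$ and $F(w)=w^g\widetilde A(z)$ are polynomials of degree at most $2g$. On the unit circle, $1\le|f|\le\Gamma_0$ and $\rho(F)\le\Gamma_0L$. Bernstein's inequality and the maximum principle give $|f'|\le2g\Gamma_0$ and $\rho(F)\le\Gamma_0L$ in the unit disc.

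On the annulus $0\le y\le y_0:=1/(4g\Gamma_0)$ we therefore have $|f|\ge1/2$ and $\rho(A(z))\le2\Gamma_0L$. Since $a\ge-L$, this bound is at most $a+3\Gamma_0L$. The maximum principle on the annulus yields

$$\alpha(A(z))\le a+3\Gamma_0L\,y/y_0=a+12g\Gamma_0^2L\,y.$$

Finally, $\cosh y=(|z-1|+|z+1|)/2\le1+\tau$, so $y\le\sqrt{2\tau}\le y_0$. The claim follows from $12\sqrt2<17$. □

*Proof of Theorem 2, assuming Theorem 1.* Along a chord only one component varies. Let $e$ be its determinant. By induction on (2), the entries of $B$ and $C$ at every level are polynomials of degree at most $r$ divided by $e$. The entries of $A$ are polynomials of degree at most $2r$ divided by $e^2$.

After scaling $e^2$ to have minimum 1, Lemma 2 applies with $g=2r$, $\Gamma_0=\Gamma^2$, $a=\alpha_{\mathscr E}$ and $L=\rho^*$. Hence

$$\operatorname{Re}s>\alpha_{\mathscr E}+tol\cdot\rho^*\quad\Longrightarrow\quad\chi(s,\cdot)\text{ has no zero in }\mathscr E_\tau. \tag{6}$$

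Theorem 1 now gives (3).

Whether a chord carries an eigenvalue with real part at least $a$ is a sign question in three real variables, so it is decidable in polynomial time. Take $tol=\epsilon/(2L)$ and locate $\alpha_{\mathscr E}$ within $\epsilon/2$ by bisection on $[-L,L]$. □

## 4. Algebra of interconnections

Take the complex exterior algebra on generators $\varphi_1,\dots,\varphi_p,\psi_1,\dots,\psi_p$. Let $\mathcal A$ be the subalgebra generated by $1$ and the elements $\varphi_a\wedge\psi_b$. It is commutative and has dimension $W$. Let $\pi:\mathcal A\to\mathbb C$ be the homomorphism which takes the scalar part. Its kernel $\mathfrak n$ satisfies $\mathfrak n^{p+1}=0$. Hence $\exp:\mathfrak n\to1+\mathfrak n$ and its inverse $\log$ are given by polynomials of degree $p$.

For $G\in\mathbb C^{p\times p}$ put $\widehat G=\sum G_{ab}\,\varphi_a\wedge\psi_b$. Up to fixed signs, the coordinates of $\exp\widehat G$ are the minors of $G$. We attach to each system the element

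$$X(s,\delta)=\chi(s,\delta)\exp\widehat G(s,\delta),\qquad\text{so that }\pi(X)=\chi.$$

This is the classical vector of Plücker coordinates of the system.

**Lemma 3.** *The function $X$ extends to a polynomial in $(s,\delta)$, and:*

i. *For a component, $X$ has degree at most $r$ in $\delta$.*

ii. *For $P=G_1+\dots+G_N$ we have $X_P=X_1\cdots X_N$.*

iii. *Connecting $P$ to $H$ replaces $X_P$ by $\Phi_H(s)X_P$, where $\Phi_H(s):\mathcal A\to\mathcal A$ is linear, polynomial in $s$, and independent of $\delta$.*

*Proof.* For row and column sets $S,S'$ of equal size, a Schur complement gives

$$\det(sI-A)\det G_{SS'}=\det\begin{bmatrix}sI-A&-B_{S'}\\ C_S&0\end{bmatrix}. \tag{7}$$

For a component, (1) shows that $e$ times the right side is the determinant of a bordered matrix. That matrix is affine in $\delta$, and only the at most $r$ bordering columns depend on $\delta$. This proves i.

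Under parallel connection, the polynomials $\chi$ multiply and the transfer matrices add. This proves ii.

For iii, write the matrix in (7) for the connected system, keeping $u$ and $y$ as additional unknowns. This does not change the determinant, since their diagonal block $\left[\begin{smallmatrix}I&-D_{22}\\0&I\end{smallmatrix}\right]$ has determinant 1. Now eliminate the state of $P$. The result is $\det(sI-A_P)$ times a determinant which depends on $\delta$ only through a single block $-P(s,\delta)$. By Laplace expansion, that determinant is a linear combination of the minors of $P$, including the empty minor. Its coefficients are polynomials in $s$ determined by $H$. These identities hold for generic $s$, and hence everywhere. □

For subsets of $\mathcal A$ we use the product $\mathcal B\mathcal B'=\operatorname{aco}\{bb':b\in\mathcal B,\ b'\in\mathcal B'\}$. It is associative, commutative and monotone. The empty product is $\operatorname{aco}\{1\}$.

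The next lemma says that a few factors dominate all the others. It is a quantitative relative of rank concentration in polynomial identity testing [2].

**Lemma 4.** *Let $\mathcal N_j$ be finitely many compact subsets of $\mathfrak n$, and put $\mathcal D_j=\operatorname{aco}(\{1\}\cup\mathcal N_j)$. There is a set $T$ of at most $pW$ indices such that $\mathcal D=\prod_{j\in T}\mathcal D_j$ satisfies*

$$\mathcal D_j\mathcal D\subset W\mathcal D\qquad\text{for all }j\notin T.$$

*Proof.* Choose a spanner of $\bigcup_j\mathcal N_j$, and let $T_1$ be a set of at most $W$ indices whose sets contain its elements. Remove these indices and repeat. After $p$ rounds we have disjoint, possibly empty, sets $T_1,\dots,T_p$. Let $T$ be their union.

The set $\mathcal D$ is the absolutely convex hull of the monomials $x=\prod_{i\in S}n_i$ with $S\subset T$ and $n_i\in\mathcal N_i$. Let $v\in\mathcal N_j$ with $j\notin T$. If $|S|\ge p$, then $vx=0$.

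Otherwise $S$ misses some $T_l$. Expand $v$ in the spanner of round $l$. There are at most $W$ coefficients, each of modulus at most 1. Each element of that spanner, multiplied by $x$, is again one of the monomials. Thus $vx\in W\mathcal D$. Taking absolutely convex hulls finishes the proof. □

## 5. Correctness of the algorithm

Throughout this section we fix a controller and a number $s$ such that

$$\chi(s,\cdot)\text{ has no zero in }\mathscr E_\tau, \tag{8}$$

and we drop $s$ from the notation. We must show that $\chi$ has no zero in $\mathbf\Delta$.

**5.1. Slices.** For a set $F$ of coordinates, let $\mathbf\Delta_F(\delta)$ be the slice of the box on which the coordinates outside $F$ agree with $\delta$. For any subsystem put

$$\mathcal H_F(\delta)=\operatorname{aco}X(\mathbf\Delta_F(\delta)).$$

**Lemma 5.** *For $\delta\in\mathscr L$ and $|F|\le k$, the complete system satisfies*

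$$\chi(\delta)\ne0,\qquad\max_{\mathbf\Delta_F(\delta)}|\chi|\le Q|\chi(\delta)|. \tag{9}$$

*Moreover, every parallel connection $P$ occurring in the system satisfies*

$$X_P(\gamma)\notin(2Q)^{-1}\mathcal H_F(\gamma) \tag{10}$$

*for all $\gamma$ in its list and all sets $F$ of at most $k$ of its coordinates.*

*Proof.* On a chord of $\mathscr E$, the polynomial $\chi$ has degree at most $r$ and no root within $\tau$ of $[-1,1]$. Factoring it shows that any two of its values on the chord differ in modulus by a factor at most $(1+2/\tau)^r\le(3/\tau)^r$.

A point of the slice with its free coordinates in $\mathscr G$ is reached from $\delta$ by at most $k$ steps along such chords. Each Lagrange basis polynomial of $\mathscr G$ is bounded by $r^r$ on $[-1,1]$. Tensor interpolation therefore gives (9).

Now set all parameters outside $P$ to zero. By Lemma 3, the polynomial $\chi$ of the complete system becomes a linear functional of $X_P$. If (10) failed, (9) would give $|\chi(\gamma,0)|\le\frac12|\chi(\gamma,0)|$, although $\chi(\gamma,0)\neq0$. □

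**5.2. Induction over the depth.** The following property says that, up to scalars, the hulls of all slices in one fixed direction are comparable, and that the list is fine relative to these hulls.

**Definition 2.** A subsystem is *tame*, with constant $\Lambda\ge2$ and free set $F$, if there are a compact absolutely convex set $\mathcal B\subset\mathcal A$ and a nowhere vanishing scalar function $\nu$ on its box such that, with $Y=X/\nu$, every $\delta$ in the box satisfies

$$\Lambda^{-1}\mathcal B\subset\nu(\delta)^{-1}\mathcal H_F(\delta)\subset\Lambda\mathcal B, \tag{11}$$

$$Y(\delta)-Y(\delta')\in\xi\Lambda\mathcal B\quad\text{for some }\delta'\text{ in its list}. \tag{12}$$

□

Note that (11) implies $Y(\delta)\in\Lambda\mathcal B$. We call a quantity *moderate* if it is at most $(MQ)^{c'}$, where $c'$ depends only on $p,r,t$. The exponent $c'$ must not depend on $c$, on $s$, or on the system.

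**Proposition 1.** *If $c$ in (5) is large enough in terms of $p,r,t$, then under (8) every subsystem of depth at most $h\le t$ is tame, with a moderate constant and with $|F|\le rq^h$.*

*Proof.* For a component, let $F$ contain all its parameters, and take $\nu=1$ and $\mathcal B=\mathcal H_F(0)$. Then (11) is trivial. Tensor interpolation on $\mathscr G$ writes $X(\delta)$ as a combination of boundedly many elements of $\mathcal B$, with coefficients whose Lipschitz constants depend only on $r$. This gives (12), with $\delta'$ a nearest listed point.

Now let $G_1,\dots,G_N$ be tame, with data $F_j,\mathcal B_j,\nu_j,Y_j$, a common moderate constant $\Lambda$, and $|F_j|\le rq^{h-1}$. It suffices to prove that their sum $P$ is tame. Indeed, applying the linear map $\Phi_H$ to $X_P$ and to $\mathcal B$ preserves (11) and (12).

1) *At most $p$ summands are resonant.* Put

$$\beta_j=\max_{\mathcal B_j}|\pi|,\qquad\theta=\frac1{2Q(2\Lambda)^{2p+2}}.$$

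Since $\Lambda/\theta$ is moderate, we may require $\xi\Lambda\le\theta$. Call $j$ *resonant* if $|\pi(Y_j(\delta_j))|\le\theta\beta_j$ for some $\delta_j$ in its box.

For a resonant $j$, (12) provides a listed $\gamma_j$ with $|\pi(Y_j(\gamma_j))|\le2\theta\beta_j$. As $\pi(\mathcal B_j)$ is the disc of radius $\beta_j$, we can write

$$Y_j(\gamma_j)=n_j+2\theta b_j,\qquad b_j\in\mathcal B_j,\quad n_j\in\mathfrak n\cap2\Lambda\mathcal B_j.$$

Suppose a set $E'$ consists of $p+1$ resonant indices. Then $\prod_{E'}n_j=0$. Expanding the product and using (11), we obtain

$$\prod_{E'}Y_j(\gamma_j)\in2^{p+1}\,2\theta\,(2\Lambda)^p\prod_{E'}\mathcal B_j\subset(2Q)^{-1}\prod_{E'}\nu_j(\gamma_j)^{-1}\mathcal H_{F_j}(\gamma_j).$$

The point with entries $\gamma_j$ on $E'$ and zeros elsewhere is listed, because $p+1\le q$. Multiplying by $\prod_{E'}\nu_j(\gamma_j)$ and by the remaining factors $X_j(0)$ contradicts (10) for $F=\bigcup_{E'}F_j$. So the set $E$ of resonant indices has at most $p$ elements.

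2) *Normalizing the other summands.* Let $j\notin E$. Then $\beta_j>0$, and $\sigma=\pi(Y_j)/\beta_j$ satisfies $\theta<|\sigma|\le\Lambda$ on the box. In particular, $s$ is not an eigenvalue of any $A_j(\delta_j)$.

Replace $\nu_j$ by $\chi_j=\nu_j\beta_j\sigma$, and $\mathcal B_j$ by $\mathcal B_j/\beta_j$. Then (11) holds with constant $\Lambda^2/\theta$. For the pair $\delta_j,\delta_j'$ in (12), the values of $\sigma$ differ by at most $\xi\Lambda$. Hence (12) holds with constant $\Lambda/\theta+\Lambda^2/\theta^2$. Thus $G_j$ is tame with a moderate constant $\Lambda_1$, and now

$$Y_j=\exp\widehat G_j,\qquad\max_{\mathcal B_j}|\pi|=1.$$

The element $a_j=Y_j(0)$ is invertible and has $\pi(a_j)=1$. Put

$$\mathcal N_j=\{x-\pi(x):x\in a_j^{-1}\mathcal B_j\},\qquad\mathcal D_j=\operatorname{aco}(\{1\}\cup\mathcal N_j).$$

Then $a_j^{-1}\mathcal B_j\subset2\mathcal D_j$. Since $1\in\Lambda_1a_j^{-1}\mathcal B_j$, we also have $\mathcal D_j\subset(1+\Lambda_1)a_j^{-1}\mathcal B_j$. We may therefore replace $\mathcal B_j$ by $a_j\mathcal D_j$. After these changes, all summands are tame with a common moderate constant $\Lambda_2$.

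3) *Choosing the free set.* Apply Lemma 4 to the sets $\mathcal N_j$, $j\notin E$, to obtain $T$. Let $J=E\cup T$, so that $|J|\le q$, and let $R$ be the complement of $J$. Define

$$F=\bigcup_{j\in J}F_j,\qquad\nu=\prod_{j=1}^N\nu_j,\qquad a=\prod_{j\in R}a_j,\qquad\mathcal B=a\prod_{j\in J}\mathcal B_j.$$

Then $|F|\le rq^h$. For $x\in\mathcal A$ put $\|x\|=\inf\{\lambda>0:x\mathcal B\subset\lambda\mathcal B\}$. Where finite, this is a submultiplicative seminorm, and $x\mathcal B\subset\|x\|\mathcal B$. Since $\prod_T\mathcal D_j$ is a factor of $\mathcal B$, Lemma 4 gives

$$\|x\|\le W\qquad(x\in\mathcal D_j,\ j\in R).$$

For $j\in R$ we have $a_j^{-1}Y_j=\exp\widehat u_j$, with $u_j$ as in Lemma 1. So for each $\delta_j$, and its listed partner $\delta_j'$ from (12),

$$\|\exp\widehat u_j(\delta_j)\|\le W\Lambda_2,\qquad\|\exp\widehat u_j(\delta_j)-\exp\widehat u_j(\delta_j')\|\le\xi W\Lambda_2.$$

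A fixed polynomial has moderate size and a moderate Lipschitz constant on a $\|\cdot\|$-ball of moderate radius. Applying this to $\log$ gives a moderate $\Lambda_3$ such that

$$\|\widehat u_j(\delta_j)\|\le\Lambda_3,\qquad\|\widehat u_j(\delta_j)-\widehat u_j(\delta_j')\|\le\xi\Lambda_3. \tag{13}$$

Put $U(\delta)=\sum_{j\in R}\widehat u_j(\delta_j)$. Then $\|U\|\le M\Lambda_3$. Because $\exp$ is a polynomial of degree $p$ on $\mathfrak n$, the quantities $\|\exp(\pm U)\|$ are moderate as well. This is the point at which exponential growth in the number of components is avoided.

4) *Verifying (11).* By Lemma 3,

$$\nu(\delta)^{-1}\mathcal H_F(\delta)=\exp(U(\delta))\;a\prod_{j\in J}\nu_j(\delta_j)^{-1}\mathcal H_{F_j}(\delta_j).$$

Without the factor $\exp U$, the right side lies between $\Lambda_2^{-q}\mathcal B$ and $\Lambda_2^q\mathcal B$. Moreover,

$$\exp(U)\mathcal B\subset\|\exp U\|\,\mathcal B,\qquad\mathcal B\subset\|\exp(-U)\|\exp(U)\mathcal B.$$

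Thus (11) holds with a moderate constant.

5) *Verifying (12).* Given $\delta$, first replace each $\delta_j$ by its listed partner $\delta_j'$. Then replace $(\delta_j')_{j\in R}$ by the element of $\mathscr T_R$ supplied by Lemma 1, which applies by step 2). The resulting point $\delta''$ is in the list of $P$. By (4) and (13),

$$\|U(\delta)-U(\delta'')\|\le(1+2p^2)M\Lambda_3\,\xi.$$

Hence $\|\exp U(\delta)-\exp U(\delta'')\|$ is at most a moderate multiple of $\xi$. Now

$$Y(\delta)=\exp(U(\delta))\;a\prod_{j\in J}Y_j(\delta_j)$$

has at most $q+1$ variable factors. Change them one at a time, using (11) and (12) for $j\in J$. This puts $Y(\delta)-Y(\delta'')$ in a moderate multiple of $\xi\mathcal B$, as required.

None of the constants depends on $\xi$. The only conditions on $\xi$ are the inequalities $\xi\Lambda\le\theta$, one for each level, and they all hold when $c$ is large. □

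**5.3. Proof of Theorem 1.** The running time was established in section 3.3. Assume (8), and apply Proposition 1 to the complete system. Since $Q\ge1/\tau$, we can also take $c$ so large that $\xi\Lambda^2\le\tau/(4Q)$.

Let $\delta\in\mathbf\Delta$, take $\delta'\in\mathscr L$ from (12), and put $\kappa=\nu(\delta')/\nu(\delta)$. Combining (12) with (11) at $\delta'$ gives

$$\kappa X(\delta)-X(\delta')\in\frac{\tau}{4Q}\,\mathcal H_F(\delta'),\qquad|F|\le k. \tag{14}$$

Apply $\pi$ and use (9):

$$|\kappa\chi(\delta)-\chi(\delta')|\le\frac\tau4|\chi(\delta')|. \tag{15}$$

Since $\chi(\delta')\ne0$, it follows that $\chi(\delta)\ne0$. □

## 6. Worst-case $H_\infty$-performance

If the system has a decay margin, the finite list $\mathscr L$ already determines its worst-case gain from $\tilde u$ to $\tilde y$ up to the tolerance.

**Theorem 3.** *Fix $p,r,t$, and let $tol$ and $\tau$ be as in Theorem 2. For every controller such that $\alpha^*<-tol\cdot\rho^*$,*

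$$\max_{\delta\in\mathscr L}\|G(\cdot,\delta)\|_\infty\le h^*\le(1+tol)\max_{\delta\in\mathscr L}\|G(\cdot,\delta)\|_\infty.$$

*The list $\mathscr L$ is independent of the controller and is computed in time polynomial in the input length, $\Gamma$ and $1/tol$.*

*Proof.* Robust stability and compactness give $h^*<\infty$. Let $s=\mathrm i\omega$. By (6), hypothesis (8) holds. Given $\delta$, choose $\delta'$ and $\kappa$ as in (14). By (15), $\kappa\chi(\delta)=(1+\eta)\chi(\delta')$ with $|\eta|\le\tau/4$.

The matrix $\chi G$ is a linear function of $X$. By (9), its norm on $\mathbf\Delta_F(\delta')$ is at most $Qh^*|\chi(\delta')|$. So (14) gives

$$\|(1+\eta)G(\mathrm i\omega,\delta)-G(\mathrm i\omega,\delta')\|_2\le\tau h^*/4.$$

Hence $\|G(\mathrm i\omega,\delta')\|_2\ge\|G(\mathrm i\omega,\delta)\|_2-\tau h^*/2$. Taking the supremum over $\omega$ and $\delta$ shows that the maximum over $\mathscr L$ is at least $(1-\tau/2)h^*\ge h^*/(1+tol)$. □

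## 7. Distance to instability and limits of approximation

The next theorem shows that, unless P = NP, the tolerance in Theorem 2 cannot be set to zero, the result has no analogue for $d^*$, and the interface width has to be restricted. Parts i and ii show that the hardness known for general systems [9, 12, 16] persists in a single loop. Part iii is a reduction of a familiar kind.

**Theorem 4.** *The following statements hold for systems of depth one with $e\equiv1$.*

i. *Deciding whether $\alpha^*<0$ is coNP-hard for $p=r=1$, first-order components, and one fixed controller of order four.*

ii. *For $p=1$, $r=4$ and any rational $d_0>1$, it is NP-hard to distinguish $d^*=1$ from $d^*\ge d_0$.*

iii. *If $p$ is part of the input and $r=2$, it is NP-hard to find a number $a$ with $a\le\alpha^*\le a+\rho^*/100$.*

*Proof.* For i and ii we use the NP-complete partition problem [13]. Given positive rationals $a_1,\dots,a_N$, it asks whether $\sum a_j\delta_j=0$ for some $\delta\in\{-1,1\}^N$. Normalize so that $\sum a_j=1/2$.

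1) Put $v=s+2$ and $f(s)=(s^2+1)(s+1)^2/(s^2+s+1)$. Close the loop $u=-Ky$ with

$$P(s,\delta)=\sum_j\frac{a_j}{v-\delta_j},\qquad K(s)=\frac{v^2-1}{f(s)-v/2}.$$

The controller is proper and has order four. The characteristic polynomial is $(s^2+s+1)\prod_j(v-\delta_j)$ times

$$\Psi(s,\delta)=f(s)+\sum_ja_j\frac{\delta_jv-1}{v-\delta_j}.$$

At $s=0$ each fraction has modulus at most 1, so $\Psi\ge1/2$. For $\omega>0$,

$$\operatorname{Im}\Psi(\mathrm i\omega,\delta)=\frac{\omega(1-\omega^2)^2}{(1-\omega^2)^2+\omega^2}+\sum_j\frac{a_j\omega(1-\delta_j^2)}{(2-\delta_j)^2+\omega^2}.$$

This vanishes only if $\omega=1$ and $\delta$ is a vertex, and then $\Psi=\sum a_j\delta_j$. So a pole on the imaginary axis occurs exactly when a partition exists.

At $\delta=0$ the characteristic polynomial is

$$(s+2)^{N-1}\big(s^5+4s^4+6s^3+\tfrac{11}2s^2+\tfrac92s+\tfrac32\big).$$

The first column of the Routh array of the quintic is $1,\,4,\,\frac{37}8,\,\frac{143}{74},\,\frac{153}{286},\,\frac32$, so it is stable. By continuity, $\alpha^*<0$ if and only if there is no partition.

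2) Put $\sigma_1=\lambda\sum a_j\delta_j$ and $\sigma_2=\lambda\sum(1-\delta_j^2)^2$, with $\lambda=1/(4Nd_0^4)$. Then $|\sigma_1|,\sigma_2\le1/4$ for $|\delta|_\infty\le d_0$. Take $u=-Ky$ with

$$P=\frac{\sigma_1(s^2+s+2)-\sigma_2}{(s+1)^3},\qquad K=\frac{(s+1)^3}{s^3+s^2+s+1}.$$

The plant is a sum of $N$ third-order components. In each of them only the output row depends on $\delta_j$, as a polynomial of degree four, so Horner's rule gives $r=4$. The characteristic polynomial is $(s+1)^{3N}$ times

$$s^3+(1+\sigma_1)s^2+(1+\sigma_1)s+1+2\sigma_1-\sigma_2.$$

For $|\delta|_\infty\le d_0$ the coefficients are positive, and the cubic is stable exactly when $\sigma_1^2+\sigma_2>0$. Thus $d^*=1$ if a partition exists, and $d^*\ge d_0$ otherwise.

3) Let $Z$ be the Laplacian of a graph with $N$ vertices, and take $p=2N$. Component $j$ has the equations $\dot x_j=\delta_ju_j$, $\dot x_j'=\delta_ju_j'$, and outputs its two states. The feedback $u=\mathbf1\mathbf1^Tx'$, $u'=Zx$ gives

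$$A(\delta)=\begin{bmatrix}0&\delta\mathbf1^T\\ \operatorname{diag}(\delta)Z&0\end{bmatrix}.$$

Its only possible nonzero eigenvalues are $\pm\sqrt{\delta^TZ\delta}$. Hence $\alpha^*=\rho^*=2\sqrt{\operatorname{maxcut}}$. A number $a$ as in iii would approximate the maximum cut within the factor $0.99^2$. This is NP-hard, as it is for every constant factor above $16/17$ [14]. □

## 8. Conclusion

For interconnections of strictly proper, independently uncertain components with fixed interface width, uncertainty size and depth, the number of parameters enters the cost of approximate certification only polynomially. One family of chords serves all controllers. It can therefore also replace the parameter box during a design, for instance in the multi-model approach of [3].

The degree of the polynomial grows quickly with $p$, $r$ and $t$. We have not optimized it, and we make no claim about running times in practice. We also leave open whether the depth restriction can be removed, which would cover long chains of subsystems.
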